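# Limits of Approximation for the Quotient-Affine Distance on Correlation Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian Gaussian likelihood for $p\times p$ correlation matrices is built from the quotient-affine distance, whose evaluation requires a minimization over diagonal scalings. We prove that, when the dimension is part of the input and conditioning is unrestricted, this distance is NP-hard to approximate within $p^{1/2-\varepsilon}$ for every fixed $0<\varepsilon<1/2$. A convex program approximates it within $p$. The best polynomial-time exponent therefore lies between $1/2$ and $1$ unless P = NP. We also treat matrices of condition number at most $\kappa$, for any fixed $\kappa$ above an absolute constant. Unless P = NP, the best worst-case additive error in polynomial time has order $\sqrt p\log\kappa$, which is the order obtained by always answering zero. The lower bounds transfer to log-density ratios in which the normalizing constant cancels.

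## 1 Introduction

A correlation matrix describes the dependence that remains after the units of each variable are forgotten. David and Gu (2019) used this description to give the set $\mathcal C_p^+$ of full-rank $p\times p$ correlation matrices a Riemannian metric. Its distance, the quotient-affine distance $\rho$, is the smallest affine-invariant distance between covariance matrices with the given correlations. You (2026) developed a likelihood model with density proportional to $\exp\{-\rho(C,\bar C)^2/(2\sigma^2)\}$. The question studied here is how accurately the distance in this model can be computed in polynomial time.

The question matters because the fitting and sampling algorithms of You (2026) call the distance as a subroutine. The subroutine runs local optimization from several starting points, at a cost of $O(p^3)$ per iteration, and its output has no global certificate. That paper lists this inner optimization among the computational bottlenecks of the model. One might hope that a better optimizer would guarantee at least a constant relative error, or a small error for matrices far from the boundary.

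Earlier work on $\rho$ is geometric or local. Thanwerdas and Pennec (2021) derived the geodesics and noted that the logarithm must be found by optimization. Thanwerdas and Pennec (2022) showed that the curvature takes both signs and proposed simpler metrics. Kuketayev (2026) related $\rho$ at short range to Jennrich's test statistic. We know of no published lower bound on the cost of computing it.

We prove that approximating $\rho$ within $p^{1/2-\varepsilon}$ is NP-hard, and we give a convex program with factor $p$. The hard instances are nearly singular. A second reduction covers condition numbers bounded by any sufficiently large constant $\kappa$. There, unless P = NP, no polynomial-time algorithm improves the trivial additive error $\sqrt p\log\kappa$ by more than an absolute constant factor. These are worst-case statements with $p$ part of the input.

The first reduction passes through rank minimization, and several of its ideas have precedents. Conjugates of the diagonal group can degenerate to unipotent groups (Haettel, 2013; Leitner, 2016), and we use an explicit form of this degeneration. The encoding of formulas by roots of unity is due to Plaisted (1984). Our propagation lemma is a quantitative version of the Feng–Rao argument for hyperbolic codes (Feng and Rao, 1993; Saints and Heegard, 1993), and the same index sets occur in multivariate Prony methods (Sauer, 2018). Guruswami, Ren and Tang (2026) obtain rank gaps over finite fields from moment matrices. Hankel matrices of power sums also appear in recent polynomial-factor hardness proofs for lattices, such as that of Hair and Sahai (2026). We need a real rank gap that tolerates noise and is nearly linear in the number of rank-one generators, so we prove one directly.

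Section 2 connects the distance with singular values. Section 3 states the approximation bounds and their consequences for the likelihood. Section 4 constructs the rank gap, and Section 5 discusses what remains open. All proofs are in the Supplementary Materials.

## 2 Quotient-affine distance and singular values

### 2.1 Definitions and input model

Write $s_1(M)\ge s_2(M)\ge\cdots$ for singular values, $\|M\|=s_1(M)$, and $\operatorname{cond}(M)=\|M\|\|M^{-1}\|$. For invertible $M$, put
$$
\Phi(M)=2\Big\{\sum_j\log^2 s_j(M)\Big\}^{1/2}.
$$
This is the affine-invariant distance $d_{\rm AI}(I,MM^T)$. Let $\pi(\Sigma)$ denote the correlation matrix of $\Sigma$. If $C_k=\pi(G_kG_k^T)$ with $G_k$ invertible, congruence invariance gives
$$
\rho(C_1,C_2)=\min_D d_{\rm AI}(C_1,DC_2D)=\min_D\Phi(G_1^{-1}DG_2), \tag{1}
$$
where $D$ ranges over positive diagonal matrices.

**Lemma 1 (Basic inequalities).** *Let $M$ and $M'$ be invertible matrices of the same size.*

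*(a) $\Phi(M^{-1})=\Phi(M)$ and $\Phi(MM')\le\Phi(M)+\Phi(M')$.*

*(b) Every submatrix $Y$ of $M$ satisfies $s_j(Y)\le\exp\{\Phi(M)/(2\sqrt j)\}$.*

*(c) $\Phi(M)^2\ge2\log^2\operatorname{cond}(M)$.*

*(d) If $M$ is block triangular with diagonal blocks $M_i$, then $\Phi(M)^2\ge\sum_i\Phi(M_i)^2$.*

Inputs are correlation matrices with rational entries written in binary. An algorithm approximates $y\ge0$ within a factor $\alpha$ if it returns a number in $[y,\alpha y]$.

Our reductions produce rational $G_k$, whereas $\pi(G_kG_k^T)$ involves square roots. Its smallest eigenvalue is at least $2^{-b}$, with $b$ polynomial in the length of $G_k$. Rounding its off-diagonal entries to polynomially many bits therefore gives a rational correlation matrix within affine-invariant distance $1/4$. We call this step *rounding*. It changes $\rho$ by at most $1/2$ and each condition number by a factor of at most $2$.

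### 2.2 Embedding affine spaces of matrices

After conjugation by an ill-conditioned matrix, diagonal scalings very close to the identity can act as large shears. This places rank minimization inside (1). For $m\times m$ matrices $A$ and $B$, write
$$
X(x)=A\operatorname{Diag}(x)B,\qquad x\in\mathbb R^m.
$$

**Proposition 1 (Embedding).** *Let $A,B$ be rational, let $\Lambda\subset\mathbb R^m$ be a nonempty affine subspace given by rational equations, and let $t\ge1$ and $R\ge3$ be integers. In time polynomial in $R$ and the input length, one can construct rational $C_1,C_2\in\mathcal C^+_{7m+1}$ with the following properties.*

*(a) Every $x\in\Lambda$ with $\max_i|x_i|\le e^R$ satisfies*
$$
\rho(C_1,C_2)\le1+\Big[8\sum_j\log^2\{1+t\,s_j(X(x))\}\Big]^{1/2}.
$$

*(b) If $\rho(C_1,C_2)\le R$, then some $x\in\Lambda$ satisfies $s_j(X(x))\le3e^{R/\sqrt j}/t$ for all $j\le m$.*

The dimension is linear in $m$, even when the equations defining $\Lambda$ are dense. A rank gap close to $m$ will therefore give a distance gap close to $\sqrt p$.

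## 3 Limits of approximation

### 3.1 Relative error

Combining Proposition 1 with the rank gap of Section 4 gives the main result.

**Theorem 1 (Polynomial-factor hardness).** *Fix $0<\varepsilon<1/2$. Given $p$, rational $C_1,C_2\in\mathcal C_p^+$ and a rational $r>0$, it is NP-hard to distinguish*
$$
\rho(C_1,C_2)\le r\qquad\text{from}\qquad\rho(C_1,C_2)>p^{1/2-\varepsilon}r .
$$

The reduction is deterministic and does not use the PCP theorem.

In the other direction, one can inscribe the largest diagonal rescaling of one ellipsoid in the other. Define
$$
\ell=\min\{\log\det C_1-\log\det(DC_2D):\ DC_2D\preceq C_1\}, \tag{2}
$$
again over positive diagonal $D$. This is a convex determinant-maximization problem of the kind studied by Vandenberghe, Boyd and Wu (1998).

**Proposition 2 (A certified approximation).** *For $p\ge2$,*
$$
\frac{\ell}{\sqrt{p(p-1)}}\le\rho(C_1,C_2)\le\ell\sqrt{\frac{p-1}{p}} .
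$$
*Consequently, $\rho$ can be approximated within a factor $p$ in polynomial time.*

The two bounds coincide at $p=2$. In general they show that the factor in Theorem 1 cannot be raised to $p$ unless P = NP.

### 3.2 Well-conditioned matrices

Numerical implementations often reject matrices close to the boundary. This excludes the instances of Theorem 1, but it does not make the distance easy to compute.

**Theorem 2 (Optimal additive error).** *If $C_1,C_2\in\mathcal C_p^+$ have condition number at most $\kappa$, then $\rho(C_1,C_2)\le\sqrt p\log\kappa$. Moreover, there are absolute constants $c_0>0$ and $\kappa_0>1$ such that the following holds for every fixed $\kappa\ge\kappa_0$. Given $p$, two such rational matrices and a rational $r\ge0$, it is NP-hard to distinguish*
$$
\rho(C_1,C_2)\le r\qquad\text{from}\qquad\rho(C_1,C_2)\ge r+c_0\sqrt p\log\kappa .
$$

In the second case $r\le(1-c_0)\rho$. Thus, unless P = NP, there is no polynomial-time approximation scheme even when the condition number is at most $\kappa_0$.

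### 3.3 Consequences for likelihood inference

Let $f(\cdot\mid\bar C,\sigma)$ be the density of You (2026) with respect to quotient-affine volume. The quantity
$$
\Delta(C,\bar C)=\log f(\bar C\mid\bar C,\sigma)-\log f(C\mid\bar C,\sigma)
$$
does not involve the normalizing constant. Neither does that paper's Fréchet scale estimator, which for two observations is
$$
\widehat\sigma_F^2=\frac{1}{p(p-1)}\min_C\{\rho(C_1,C)^2+\rho(C_2,C)^2\}.
$$

**Corollary 1 (Hardness without the normalizer).** *Assume P $\ne$ NP, and fix $\sigma>0$ and $0<\varepsilon<1$. No polynomial-time algorithm approximates $\Delta$, or $\widehat\sigma_F^2$, within $p^{1-\varepsilon}$ on all inputs. For fixed $\kappa\ge\kappa_0$, none computes $\Delta$ with additive error at most $c_0^2p(\log\kappa)^2/(5\sigma^2)$ on all inputs of condition number at most $\kappa$.*

Faster evaluation of the normalizer or the volume density cannot remove this obstruction.

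## 4 A rank gap of nearly linear size

### 4.1 Construction

We reduce from positive one-in-three satisfiability, which is NP-complete (Garey and Johnson, 1979, problem LO4). An instance has $n$ Boolean variables and a set of triples, and it asks for exactly one true variable in each triple. Adding unused variables lets us assume that $n$ is large.

Let $q_1<\cdots<q_n=q\le n^2$ be the first $n$ primes, and let $Q$ be their product. Put
$$
\beta_l(\xi)=q_l^{-1}\sum_{j=0}^{q_l-1}\xi^{jQ/q_l}.
$$
Let $\mathcal F$ consist of $\xi^Q-1$ and of $\beta_a+\beta_b+\beta_c-1$ for each triple $\{a,b,c\}$. At a $Q$th root of unity, each $\beta_l$ equals $0$ or $1$. The root $\exp(2\pi\mathrm i\sum_{l\text{ false}}1/q_l)$ realizes any given assignment. Hence $\mathcal F$ has a common zero exactly when the instance is satisfiable.

Fix an integer $c\ge1$. Put $K=n^c$, let $N$ be the power of two in $[n^{10}K,2n^{10}K)$, and set
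$$
J=n^3K,\qquad L=N^4,\qquad E=8NQ .
$$
Asymptotic notation refers to $n\to\infty$ with $c$ fixed. Define the hyperbolic cross
$$
\mathcal H(k)=\{(i,j)\in\mathbb Z_{\ge0}^2:(i+1)(j+1)\le k\}
$$
and the set of *strides* $\mathcal V=\mathcal V_1\cup\mathcal V_2$, where
$$
\mathcal V_1=\Big\{\prod_{k\le h,\ k\ne l}q_k:\ 0\le h\le n,\ 1\le l\le n\Big\},\qquad
\mathcal V_2=\{q_l^h:\ 0\le h\le n^2,\ 1\le l\le n\}.
$$

There is a real unknown $z_h$ for each $h$ in $\mathcal E=\{i+jv:(i,j)\in\mathcal H(8N),\ v\in\mathcal V\}$. Note that $|\mathcal E|\le n^4N$ for large $n$. Regard $z$ as the linear functional $\xi^h\mapsto z_h$, and impose
$$
z(1)=1,\qquad z(\xi^if)=0\quad(f\in\mathcal F,\ 0\le i<K). \tag{3}
$$

For an array $u$, let $H_{a,b}(u)$ be the $ab\times ab$ matrix with entries $u(i+i',j+j')$, where $0\le i,i'<a$ and $0\le j,j'<b$. We form a block-diagonal matrix with two kinds of blocks.

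1. For each $v\in\mathcal V$ and each factorization $ab=2N$, include the Hankel block $H_{a,b}(z^v)$, where $z^v(i,j)=z_{i+jv}$. For large $n$ there are at most $n^4/2$ such blocks.
2. Let $Z$ be the polynomial of degree less than $|\mathcal E|$ whose coefficients are the $z_h$, listed in increasing order of $h$. Include the block $4^{-L}\operatorname{Diag}\{Z(1),\ldots,Z(|\mathcal E|+K)\}$.

By Vandermonde interpolation, the array used in a Hankel block has a unique expression
$$
z^v(i,j)=\sum_{g=1}^{2a-1}\sum_{h=1}^{2b-1}x_{gh}\,g^ih^j\qquad(i\le2a-2,\ j\le2b-2).
$$
The block is then a combination of fewer than $8N$ fixed rank-one matrices, with coefficients $x_{gh}$. For the diagonal block, take the values of $Z$ as coefficients.

After padding with zeros, the whole matrix has the form $X(x)=A\operatorname{Diag}(x)B$ with $m=O(n^{14}K)$, and $x$ is a rational linear function of $z$. Let $\Lambda$ be the image of the solution set of (3). All these data are computable in time polynomial in $n$.

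### 4.2 Decoding matrices of small numerical rank

A *functional of order at most $k$* is a linear functional $\mu$ on $\mathbb C[\xi]$ that vanishes on all multiples of a monic polynomial of degree at most $k$. The zeros of that polynomial are its *nodes*. Such a functional is a finite combination of derivatives at its nodes, so it also acts on functions holomorphic near them. Every matrix $[\mu(f_ig_j)]$ has rank at most $k$.

**Lemma 2 (Interpolation bound).** *Suppose $\mu$ has order at most $k$ and nodes of modulus at most $b$, where $b\ge1$. Suppose $\varphi$ is holomorphic and bounded by $1$ on the union of the open discs of radius $\delta\le1$ about the nodes. Then*
$$
|\mu(\varphi)|\le k^2(4b/\delta)^k\max_{0\le h<k}|\mu(\xi^h)|.
$$

The next two lemmas assume that
$$
|z_h|\le e^L\ \text{ for all }h\in\mathcal E,\qquad s_{K+1}\le e^{-L}\ \text{ for every Hankel block}. \tag{4}
$$
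Put $R_0=e^{2L/N}$. The first lemma is a form of Prony's method.

**Lemma 3 (Approximation at one stride).** *Under (4), for each $v\in\mathcal V$ there is a functional $\mu_v$ of order at most $K$, with nodes of modulus at most $R_0$, such that $|z_{jv}-\mu_v(\xi^j)|\le e^{-L+o(L)}$ for $0\le j\le J$.*

We will extrapolate from stride one to exponents as large as $E$. A node slightly outside the unit circle would make this extrapolation useless. The coprime chains in $\mathcal V_2$ show that such nodes can be discarded.

**Lemma 4 (Removal of growing nodes).** *Under (4), there is a functional $\mu^*$ of order at most $K$, with nodes of modulus at most $e^{1/E}$, such that*
$$
|z_h-\mu^*(\xi^h)|\le e^{-L+o(L)}\quad(0\le h\le J),\qquad|\mu^*(\xi^h)|\le e^{L+o(L)}\quad(0\le h\le E).
$$

The last lemma carries agreement from one stride to the next. It needs only $O(N\log N)$ entries per stride, which keeps the construction nearly linear in $K$.

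**Lemma 5 (Propagation on a hyperbolic cross).** *Let $n$ be large, and let $u:\mathcal H(4N)\to\mathbb C$ satisfy $|u|\le e^{2L}$. Suppose $s_{2K+1}\{H_{a,b}(u)\}\le e^{-L}$ whenever $2K<ab\le N$. If $|u|\le e^{-\alpha}$ on $\mathcal H(J)$, where $0\le\alpha\le L/2$, then on $\mathcal H(4N)$*
$$
|u(i,j)|\le\exp\big[-\alpha+3L\{(i+1)(j+1)/N\}^{1/4}\big].
$$

### 4.3 The gap

These lemmas show that small numerical rank forces a common zero of $\mathcal F$.

**Proposition 3 (Robust rank gap).** *For all sufficiently large $n$, the following statements hold.*

*(a) If the instance is satisfiable, some $x\in\Lambda$ has $\max_i|x_i|\le e^L$ and $\|X(x)\|\le2N$, and at most $n^4$ singular values of $X(x)$ exceed $3^{-L}/m$.*

*(b) Otherwise, $s_{K+1}(X(x))>e^{-L}$ for every $x\in\Lambda$.*

## 5 Discussion

The missing certificate for the inner optimization reflects a worst-case obstruction. Unless P = NP, no deterministic polynomial-time choice of starting points or optimization method guarantees a relative error of $p^{1/2-\varepsilon}$. The same holds for bounded-error randomized methods unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Program (2) supplies a weaker guarantee that can be reported alongside a local solution.

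The additive bound for well-conditioned matrices is sharp up to an absolute constant. The relative bound leaves a gap, since we have not determined where the optimal exponent lies between $1/2$ and $1$. We have made no attempt to optimize $c_0$ or $\kappa_0$.

The results concern growing dimension and specially constructed inputs. They are consistent with the successful low-dimensional experiments of You (2026). They do not establish hardness for typical draws from the model, for its normalizer, or for samplers that avoid evaluating distances.

# Supplementary Materials

## S1 Proofs

The arguments appear in the order of the statements. Theorem 1 uses Proposition 3, whose proof is independent of Section 3. For a polynomial, $\|\cdot\|_1$ is the sum of the moduli of its coefficients.

### S1.1 Proof of Lemma 1

Part (a) follows from congruence invariance and the triangle inequality for $d_{\rm AI}$. Part (b) follows from $s_j(Y)\le s_j(M)$ and the definition of $\Phi$. For (c), keep only the two extreme singular values in the sum.

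For (d), multiply $M$ on both sides by block-diagonal orthogonal matrices that diagonalize the $M_i$. The resulting triangular matrix has the singular values of the $M_i$ as its eigenvalues. By Weyl's theorem, the log-moduli of the eigenvalues are majorized by the logarithms of the singular values (Bhatia, 1997, Chapter II). Convexity of the square gives the claim. ∎

### S1.2 Proof of Proposition 1

We place the equations of $\Lambda$ in one heavily weighted row, and then realize the enlarged matrix as a corner of $G_1^{-1}DG_2$.

**Construction.** Write $\Lambda=\{x:Fx=f\}$ with $F$ a rational orthogonal projector, so that $\operatorname{dist}(x,\Lambda)=\|Fx-f\|$. Choose an integer
$$
H\ge te^{R+1}(1+\|A\|)(1+\|B\|),
$$
and put $p=7m+1$ and $T=100pH^2$. Define
$$
A'=\begin{pmatrix}A&0\\T^2\mathbf 1^T&-T^2\mathbf 1^T\end{pmatrix},\quad
B'=\begin{pmatrix}tB&T^{-1}F\\tB&0\end{pmatrix},\quad
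Y_0=\begin{pmatrix}0&0\\0&-Tf^T\end{pmatrix}.
$$
For $x,y\in\mathbb R^m$,
$$
Y(x,y):=Y_0+A'\operatorname{Diag}(x,y)B'=
\begin{pmatrix}tX(x)&T^{-1}A\operatorname{Diag}(x)F\\tT^2(x-y)^TB&T(Fx-f)^T\end{pmatrix}.
$$

Choose an integer $\tau\ge T(1+\|A'\|+\|B'\|)$. Both $H$ and $\tau$ can be taken with polynomially many bits. Put $\hat A=\tau(A'\ \ A')$ and $\hat B=\tau\binom{B'}{-B'}$, so that $\hat A\hat B=0$. With blocks of sizes $m+1$, $4m$ and $2m$, set
$$
G_1=\begin{pmatrix}I&\hat A&0\\0&I&\hat B\\0&0&I\end{pmatrix},\qquad
G_2=\begin{pmatrix}I&\hat A&Y_0\\0&I&\hat B\\0&0&I\end{pmatrix}.
$$
Let $C_k$ be the rounding of $\pi(G_kG_k^T)$.

Write $D=D_1\oplus D_2\oplus D_3$, and let $\lambda$ be the last entry of $D_1$. Since $D_1Y_0=\lambda Y_0$,
$$
M:=G_1^{-1}DG_2=\begin{pmatrix}D_1&D_1\hat A-\hat AD_2&\lambda Y_0-\hat AD_2\hat B\\0&D_2&D_2\hat B-\hat BD_3\\0&0&D_3\end{pmatrix}.
$$
If $D_2=\operatorname{Diag}(d',d'')$ with $d',d''\in\mathbb R^{2m}$, the upper right corner equals $\lambda Y(x,y)$, where $(x,y)=\tau^2(d''-d')/\lambda$.

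**Part (a).** Take $D_1=I$, $D_3=I$ and $D_2=I-\tau^{-2}\operatorname{Diag}(x,x,0,0)$, which is positive. The corner is then $Y(x,x)$. Let $M_0$ be the identity matrix with only the block $tX(x)$ added in that corner.

The difference $M-M_0$ has at most four nonzero blocks, each of norm at most $H/T$. Also $\|M_0^{-1}\|\le1+t\|X(x)\|\le H$. Hence $\|M_0^{-1}M-I\|\le1/(25p)$, and Lemma 1(a) gives $\Phi(M)\le\Phi(M_0)+1/2$.

A singular value decomposition of $X(x)$ splits $M_0$ into an identity matrix and blocks $\left(\begin{smallmatrix}1&ts_j\\0&1\end{smallmatrix}\right)$. Such a block has two reciprocal singular values, each at most $1+ts_j$. Summing, and adding the rounding error, proves (a).

**Part (b).** Put $R'=R+1$, and choose $D$ with $\Phi(M)\le R'$. Then $\|M\|\le e^{R'/2}$ and $\lambda\ge\|M^{-1}\|^{-1}\ge e^{-R'/2}$.

The last row of $D_1\hat A-\hat AD_2$ has entries $\pm\tau T^2(\lambda-d_i)$, where $d_i$ runs through the $4m$ entries of $D_2$. Since $T\ge e^{R'}$, every $d_i$ is at most $2\lambda$. If $2\lambda<1$, Lemma 1(d) gives $16m\log^2(2\lambda)\le R'^2$. In all cases,
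$$
\lambda\ge\tfrac12e^{-R'/(4\sqrt m)}.
$$

The corner contains $\lambda tX(x)$. By Lemma 1(b), for $j\le m$,
$$
s_j(X(x))\le2e^{3R'/(4\sqrt j)}/t\le2e^{R/\sqrt j}/t.
$$
It also contains $\lambda T(Fx-f)^T$, so $\operatorname{dist}(x,\Lambda)\le e^{R'}/T$. Replacing $x$ by its projection on $\Lambda$ changes $X(x)$ in norm by at most $\|A\|\|B\|e^{R'}/T\le1/t$. ∎

### S1.3 Proof of Theorem 1

Apply the construction of Section 4. If $\Lambda$ is empty, the instance is unsatisfiable, and we output a fixed instance of the second alternative. Otherwise, apply Proposition 1 with
$$
t=3^L,\qquad R=\lfloor L\sqrt K/20\rfloor,
$$
and put $r=4n^2L$. For large $n$ we have $R\ge L$ and $p\le n^{c+15}$.

If the instance is satisfiable, Propositions 1(a) and 3(a) give
$$
\rho\le1+\{8n^4\log^2(1+2N3^L)+8/m\}^{1/2}\le r .
$$

Suppose it is unsatisfiable. If $\rho\le R$, Proposition 1(b) would give $x\in\Lambda$ with
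$$
s_{K+1}(X(x))\le3e^{L/20}3^{-L}\le e^{-L},
$$
contrary to Proposition 3(b). Hence $\rho>R\ge n^{c/2-3}r$. It suffices to choose the constant $c$ so that $(c/2-3)/(c+15)\ge1/2-\varepsilon$. ∎

### S1.4 Proof of Proposition 2

Both inequalities come from scalar rescaling. At an optimum of (2), write the eigenvalues of $C_1^{-1}DC_2D$ as $e^{-x_i}$. Then $x_i\ge0$ and $\sum_ix_i=\ell$. Multiplying $D$ by $e^{\ell/(2p)}$ gives
$$
\rho^2\le\sum_i(x_i-\ell/p)^2\le\ell^2(1-1/p).
$$

At a minimizer $D^*$ of $d_{\rm AI}(C_1,DC_2D)$, write the eigenvalues as $e^{y_1}\ge\cdots\ge e^{y_p}$. The matrix $e^{-y_1/2}D^*$ is feasible in (2). By Cauchy–Schwarz,
$$
\ell\le py_1-\sum_iy_i\le\sqrt{p(p-1)}\,\rho .
$$

It remains to bound the running time. The constraint in (2) is the rational linear matrix inequality $\left(\begin{smallmatrix}C_1&D\\D&C_2^{-1}\end{smallmatrix}\right)\succeq0$. The feasible diagonals lie in $(0,1]^p$ and include $(0,\eta]^p$, where $\eta=\{\lambda_{\min}(C_1)/p\}^{1/2}$. An optimum therefore exists and has all entries at least $\eta^p$. The ellipsoid method computes $\ell$ within $2^{-k}$ in time polynomial in $k$ and the input length (Grötschel, Lovász and Schrijver, 1988).

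At the optimum, $e^{-\ell}C_1\preceq DC_2D\preceq C_1$. Thus $0\le1-D_{ii}^2\le\ell$, and every entry of the positive semidefinite matrix $C_1-DC_2D$ has modulus at most $\ell$. It follows that $|(C_1-C_2)_{ij}|\le2\ell$. Unless $C_1=C_2$, this bounds $\ell$ below by a positive rational of polynomial length. Polynomially many bits therefore turn the ratio $p-1$ into a factor of at most $p$. ∎

### S1.5 Proof of Theorem 2

For the upper bound, multiply each matrix by a scalar so that its eigenvalues lie in $[1,\kappa]$. The relative eigenvalues then lie in $[1/\kappa,\kappa]$.

For hardness we use the following result of Berman and Karpinski (1999). There is $\gamma\in(0,1)$ such that, given a graph of maximum degree three with $m$ edges and an integer $k\ge0$, it is NP-hard to distinguish two cases:

- some bipartition leaves at most $k$ edges uncut;
- every bipartition leaves at least $k+\gamma m$ edges uncut.

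We may assume $k+\gamma m\le m$ and that no vertex is isolated.

**Construction.** Replace each edge by two opposite arcs, and order the arcs. Give the arc $(u,v)$ two coordinates, a copy of $u$ followed by a copy of $v$. Thus $p=4m$. The earliest copy of a vertex is its *leader*.

Put $\eta=\gamma/18$. Let $h$ be a large absolute integer, chosen below, and let the integer $t$ exceed a large absolute constant. Put $\vartheta=\log(1+1/t)$. Let $P$ and $\Theta$ be block diagonal over the arcs, with respective blocks
$$
\begin{pmatrix}1&t^2\\0&1\end{pmatrix},\qquad\begin{pmatrix}e^{\vartheta}&0\\0&1\end{pmatrix}.
$$
Let $G$ be the identity matrix with an added entry $t^h$ in position $(i,j)$ whenever $i$ is a nonleading copy with leader $j$. Take $G_1=GP$ and $G_2=G\Theta P$. Then
$$
M=G_1^{-1}DG_2=P^{-1}(G^{-1}DG)\Theta P .
$$

The matrix $G^{-1}DG$ equals $D$ plus the entries $t^h(d_i-d_j)$ in the same positions $(i,j)$. It is block diagonal over vertices and block lower triangular over arcs. For an arc with coordinates $i,j$, the corresponding diagonal block of $M$ is
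$$
\begin{pmatrix}e^\vartheta d_i&t^2(e^\vartheta d_i-d_j)\\0&d_j\end{pmatrix}.
$$
Call $w=\vartheta+\log(d_i/d_j)$ the *residual* of the arc.

One estimate applies to both kinds of block. If $W$ has an entry $b(d-d')$ and $W^{-1}$ has an entry $b(1/d-1/d')$, then
$$
\operatorname{cond}(W)\ge b^2(d-d')^2/(dd')\ge b^2\log^2(d/d').
$$
By Lemma 1(c),
$$
\Phi(W)^2\ge8\log^2\{b|\log(d/d')|\}\qquad\text{when }b|\log(d/d')|\ge1. \tag{S1}
$$

**First case.** Give all copies of a vertex the value $1$ or $e^\vartheta$, according to its side. Then $G^{-1}DG=D$, so $M$ is block diagonal. A cut edge has one nonzero residual and an uncut edge has two. A block has $\Phi=O(1)$ if its residual is zero, and $\Phi\le\sqrt8\log t+O(1)$ otherwise. Hence
$$
\rho\le\sqrt{8(m+k)}\,\log t+O(\sqrt m). \tag{S2}
$$

**Second case.** We show that every $D$ satisfies
$$
\Phi(M)\ge\sqrt{8(m+k+\gamma m/2)}\,\log t-O(\sqrt m). \tag{S3}
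$$
We may assume $\Phi(M)\le4\sqrt m\log t$. Lemma 1(a) then gives
$$
\Phi(G^{-1}DG)\le\Phi(M)+2\Phi(P)+\Phi(\Theta)=O(\sqrt m\log t),
$$
with a constant independent of $h$.

Call a vertex *loose* if one of its copies $i$ and its leader $j$ satisfy $|\log(d_i/d_j)|>\eta\vartheta$. For large $t$ we have $\eta\vartheta\ge t^{-2}$. By (S1), each loose vertex contributes at least $8(h-2)^2\log^2t$ to $\Phi(G^{-1}DG)^2$. Fix $h$ so large that at most $\eta m$ vertices can be loose, and discard the at most $3\eta m$ edges that meet them.

Put $x_v=\vartheta^{-1}\log d_j$, where $j$ is the leader of $v$. If a remaining arc $(u,v)$ has $|w|\le\eta\vartheta$, then $|x_v-x_u-1|\le3\eta$. At most one arc of an edge can have this property. Let $g$ be the number of such arcs.

Partition the vertices by the parity of $\lfloor x_v+U\rfloor$, with $U$ uniform on $[0,1]$. Each of these $g$ edges is cut with probability at least $1-3\eta$. Therefore $g\le m-k-\gamma m+3\eta m$. The number of arcs with $|w|>\eta\vartheta$ is at least
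$$
2(m-3\eta m)-g\ge m+k+\gamma m/2 .
$$
For each of them, $t^2|w|\ge\eta t/2$. Now (S1) and Lemma 1(d) prove (S3).

**Conditioning and the gap.** Each vertex has at most six copies, so $\operatorname{cond}(G_iG_i^T)=O(t^{4h+8})$ for $i=1,2$. The diagonal entries of a positive definite matrix lie between its extreme eigenvalues, which gives $\operatorname{cond}\pi(\Sigma)\le\operatorname{cond}(\Sigma)^2$. For large $t$, the rounded matrices thus have condition number at most $t^{8h+17}$.

Take $t=\lfloor\kappa^{1/(8h+17)}\rfloor$. Rounding is absorbed in the error terms of (S2) and (S3). Their coefficients of $\log t$ differ by at least $\gamma\sqrt m/2$. For $\kappa$ above an absolute constant, a rational threshold $r$ therefore separates the two cases with a gap of at least $\gamma\sqrt m(\log t)/4\ge c_0\sqrt p\log\kappa$. ∎

### S1.6 Proof of Corollary 1

We have $\Delta=\rho(C,\bar C)^2/(2\sigma^2)$. By the triangle inequality, the two-point Fréchet objective is at least $\rho(C_1,C_2)^2/2$, and the midpoint of a minimizing geodesic attains this value. Hence $\widehat\sigma_F^2=\rho(C_1,C_2)^2/\{2p(p-1)\}$. The relative bounds follow from Theorem 1 with $\varepsilon/2$.

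In Theorem 2, the two alternatives for $\Delta$ are separated by at least $c_0^2p(\log\kappa)^2/(2\sigma^2)$. This exceeds twice the stated error. ∎

### S1.7 Proof of Lemma 2

List the nodes as $x_1,\ldots,x_{k'}$ with multiplicity, where $k'\le k$. Newton interpolation gives
$$
\mu(\varphi)=\sum_{h=0}^{k'-1}\varphi[x_1,\ldots,x_{h+1}]\ \mu\Big\{\prod_{i\le h}(\xi-x_i)\Big\}.
$$
Write each divided difference as a Cauchy integral over the boundary of the union of the discs of radius $\delta/2$. This boundary has length at most $\pi k\delta$ and distance at least $\delta/2$ from every node. The divided difference is thus at most $k(2/\delta)^h$ in modulus. The product has $\|\cdot\|_1\le(2b)^h$, and summation proves the bound. ∎

### S1.8 Proof of Lemma 3

We find an approximate recurrence and remove its large characteristic roots.

Define $y(\xi^j)=z_{jv}$ for $j\le4N-2$. The first $K+1$ columns of $H_{1,2N}(z^v)$ have smallest singular value at most $e^{-L}$. Hence there is a polynomial $P$ of degree at most $K$, whose coefficient vector has Euclidean norm one, such that
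$$
|y(\xi^jP)|\le e^{-L}\qquad(0\le j<2N).
$$

Factor $P=a_0P_1P_2$. Here $P_1$ is monic and contains the zeros of modulus at most $R_0$, while $P_2=\prod(1-\xi/x)$ runs over the other zeros. Since $1\le\|P\|_1\le|a_0|(2R_0)^K$, both $|a_0|^{-1}$ and $\|P_1\|_1$ are at most $(2R_0)^K=e^{o(L)}$.

The coefficients of degree $h$ in $P_2$ and in the power series $1/P_2$ are at most $2^KR_0^{-h}$ and $2^{h+K}R_0^{-h}$, respectively. Let $W$ be the part of $1/P_2$ of degree less than $N$. Then $\|W\|_1\le e^{o(L)}$. The polynomial $S=WP_2-1$ has terms only in degrees $N,\ldots,N+K-1$, and
$$
\|S\|_1\le2^{O(N)}R_0^{-N}=e^{-2L+o(L)}.
$$
For $j\le J$, apply $y$ to the identity $\xi^jP_1=a_0^{-1}\xi^jWP-\xi^jP_1S$. Since $j+\deg W<2N$ and $|z_h|\le e^L$,
$$
|y(\xi^jP_1)|\le e^{-L+o(L)}. \tag{S4}
$$

Set $\mu_v(f)=y(f\bmod P_1)$. For $j\le J$, let $U_j$ be the quotient of $\xi^j$ by $P_1$. Its coefficients are complete homogeneous symmetric polynomials of degree at most $j$ in the zeros of $P_1$. Thus
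$$
\|U_j\|_1\le(J+1)2^{J+K}R_0^J=e^{o(L)}.
$$
Finally, $z_{jv}-\mu_v(\xi^j)=y(U_jP_1)$, so (S4) proves the claim. ∎

### S1.9 Proof of Lemma 4

Along each chain $1,q_l,q_l^2,\ldots$, the growing nodes must eventually cancel. We show that cancellation along all $n$ chains is impossible for fewer than $2^n$ nodes, unless their contribution is negligible.

**A grid avoiding the nodes.** Put $V_l=q_l^{n^2}$, $V=\prod_lV_l$ and $\delta=1/(8NV)$. For large $n$ we have $V\ge E$, while $\log V=O(n^3\log n)$.

The functionals $\mu_v$, $v\in\mathcal V_2$, have at most $N$ nodes in total. All $v$th roots of a nonzero node of $\mu_v$ have the same modulus. They also have the same argument modulo $2\pi/V$, because $v$ divides $V$. Since $2N\delta=1/(4V)$, we can choose $s\in[1/(2E),1/E]$ and $\theta\in\mathbb R$ so that every such root $x$ satisfies
$$
|\log|x|-s|\ge\delta,\qquad\operatorname{dist}\{\arg x,\ \theta+(2\pi/V)\mathbb Z\}\ge\delta. \tag{S5}
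$$

Let $\Gamma$ consist of the circle $|\xi|=e^s$ and the outward rays from it with arguments in $\theta+(2\pi/V)\mathbb Z$. Put $\zeta=e^{2\pi\mathrm i/V}$. The rays cut the exterior of the circle into open sectors $S_b=\zeta^bS_0$, indexed by $b\in\mathbb Z/V$.

Fix $0\le h\le J$. Let $g_b(\xi)=(\zeta^{-b}\xi)^h$ on $S_b$, and let $g_b=0$ elsewhere off $\Gamma$. Put $a_b=\mu_1(g_b)$. At most $K$ of these numbers are nonzero.

**Sums along lines.** Identify $\mathbb Z/V$ with $\prod_l\mathbb Z/V_l$. A line in direction $l$ is a coset of the subgroup of order $V_l$. Let $g$ be the sum of the $g_b$ over one such line.

The function $g$ is invariant under multiplication by $V_l$th roots of unity. For each $v$ dividing $V_l$, we can therefore write $g(\xi)=g^{(v)}(\xi^v)$. The function $g^{(v)}$ is holomorphic off $\Gamma^v=\{\xi^v:\xi\in\Gamma\}$. It vanishes for $|w|<e^{vs}$ and satisfies $|g^{(v)}(w)|\le\max(1,|w|)^J$.

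Suppose $v'=q_lv$ divides $V_l$, and define
$$
\nu(\varphi)=\mu_v\{\varphi(\xi^{q_l})\}-\mu_{v'}(\varphi).
$$
This functional has order at most $2K$. Its nodes are those of $\mu_{v'}$ and the $q_l$th powers of those of $\mu_v$, so their moduli are at most $R_0^q$. Since $2qK\le J$, Lemma 3 gives $|\nu(\xi^j)|\le e^{-L+o(L)}$ for $j<2K$.

Every node $w$ of $\nu$ has distance at least $\delta/2$ from $\Gamma^{v'}$. This is clear for $w=0$. Otherwise, $w=x^{v'}$ with $x$ satisfying (S5). A point $w_0\in\Gamma^{v'}$ has modulus at least one, so $|w-w_0|<\delta/2$ would imply $w_0=we^y$ with $|y|<\delta$. Then $xe^{y/v'}\in\Gamma$, contrary to (S5).

Lemma 2 now gives
$$
|\mu_v(g^{(v)})-\mu_{v'}(g^{(v')})|
\le4K^2(8R_0^q/\delta)^{2K}(R_0^q+1)^Je^{-L+o(L)}=e^{-L+o(L)},
$$
where we used $qJ/N\le n^{-5}$ and $K\log(1/\delta)=o(L)$.

At the end of the chain, $\mu_{V_l}(g^{(V_l)})=0$. Indeed, $\log E=O(n\log n)$, so $sV_l\ge2^{n^2}/(2E)>\log R_0$. Summing the $n^2$ differences shows that the sum of the $a_b$ over every line has modulus at most $\epsilon_n=e^{-L+o(L)}$.

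**Recovering the entries.** Suppose a nonempty subset of a product of $n$ sets meets no coordinate line in exactly one point. Then it has at least $2^n$ points. This follows by induction, since it has at least two nonempty slices and each slice has the same property.

Because $K<2^n$, we can order the support of $(a_b)$ so that each point lies on a line containing no later point. Each $|a_b|$ is then at most $\epsilon_n$ plus the sum of the preceding moduli. Thus $\sum_b|a_b|\le2^K\epsilon_n$.

Define $\mu^*(\varphi)=\mu_1(\varphi\,1_{|\xi|<e^s})$, which has order at most $K$ and nodes of modulus at most $e^{1/E}$. We have
$$
|\mu_1(\xi^h)-\mu^*(\xi^h)|=\Big|\sum_b\zeta^{bh}a_b\Big|\le e^{-L+o(L)}.
$$
Together with Lemma 3, this proves the first estimate.

For $h\le E$, the function $\xi^h$ is bounded by $e^2$ within distance $1/E$ of the nodes of $\mu^*$. Lemma 2, the first estimate and (4) give the second estimate. ∎

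### S1.10 Proof of Lemma 5

At a weighted maximum of $|u|$, one term dominates a Hankel determinant.

Put $\omega(i,j)=3L\{(i+1)(j+1)/N\}^{1/4}$. Let $(i,j)$ maximize $|u|e^{-\omega}$ over $\mathcal H(4N)$, and suppose the maximum exceeds $e^{-\alpha}$. Put $k=(i+1)(j+1)$. The hypothesis on $\mathcal H(J)$ gives $k>J$. The bound $|u|\le e^{2L}$ gives $k\le N$.

Each term of $\det H_{i+1,j+1}(u)$ is a product of $k$ values of $u$. Their positions $(i_h,j_h)$ lie in $\mathcal H(4N)$ and have average $(i,j)$. Exactly one term has all positions equal to $(i,j)$.

Consider any other term, and put $a_h=(i_h+1)/(i+1)$ and $b_h=(j_h+1)/(j+1)$. Both sequences have mean one and lie in $(0,2]$. Some member differs from one by at least $1/N$, so its square root differs from one by at least $1/(3N)$. We have
$$
(ab)^{1/4}\le\frac{\sqrt a+\sqrt b}{2}=\frac{2+a+b-(\sqrt a-1)^2-(\sqrt b-1)^2}{4}.
$$
Summing over $h$, and using $L=N^4$, yields
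$$
\sum_h\omega(i_h,j_h)\le k\omega(i,j)-\frac{\omega(i,j)}{36N^2}\le k\omega(i,j)-\frac{N^{7/4}}{12}.
$$

By the choice of $(i,j)$, the term has modulus at most $|u(i,j)|^k\exp(-N^{7/4}/12)$. There are at most $N!$ terms. For large $n$ it follows that
$$
|\det H_{i+1,j+1}(u)|\ge\tfrac12|u(i,j)|^k\ge\tfrac12e^{-Lk/2}.
$$
The singular values, however, bound the same determinant by
$$
(Ne^{2L})^{2K}e^{-L(k-2K)}\le e^{-Lk+7LK}.
$$
Since $k>n^3K$, these bounds are incompatible. ∎

### S1.11 Proof of Proposition 3

**Part (a).** Let $\xi_0$ be a common zero of $\mathcal F$, and set $z_h=\operatorname{Re}\xi_0^h$. Then (3) holds and $|z_h|\le1$. Each Hankel block has rank at most two and norm at most $2N$.

The values of $Z$ are at most $|\mathcal E|(|\mathcal E|+K)^{|\mathcal E|}=e^{o(L)}$ in modulus. The diagonal block therefore has norm at most $3^{-L}/m$. Lagrange interpolation at integer nodes bounds the coefficients $x_{gh}$ by $e^{O(N\log N)}$. These estimates prove (a).

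**Part (b).** Suppose the instance is unsatisfiable, but $z$ satisfies (3) and $s_{K+1}(X(x))\le e^{-L}$. Every block satisfies the same singular value bound. In particular, at least $|\mathcal E|$ of the listed values of $Z$ have modulus at most $(4/e)^L$. Lagrange interpolation gives
$$
|z_h|\le|\mathcal E|(|\mathcal E|+K+1)^{|\mathcal E|}(4/e)^L\le e^L .
$$
Thus (4) holds, and Lemma 4 supplies $\mu^*$.

We first transfer the constraints (3) to $\mu^*$. For $v\in\mathcal V_1$, define
$$
u_v(i,j)=z_{i+jv}-\mu^*(\xi^{i+jv}),\qquad(i,j)\in\mathcal H(4N).
$$
The exponents are at most $E$, so $|u_v|\le e^{2L}$. If $ab\le N$, then $H_{a,b}(z^v)$ is a submatrix of a Hankel block, as one sees by rounding $a$ up to a power of two. The matrix $H_{a,b}(u_v)$ differs from it by a matrix of rank at most $K$. Hence $u_v$ satisfies the singular value hypothesis of Lemma 5.

Lemma 4 gives $|u_1|\le e^{-L/2}$ on $\mathcal H(J)$. If $v$ and $q_kv$ belong to $\mathcal V_1$ and $(i,j)\in\mathcal H(J)$, then
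$$
u_{q_kv}(i,j)=u_v(i,q_kj),\qquad(i,q_kj)\in\mathcal H(qJ).
$$
By Lemma 5, passing from $v$ to $q_kv$ reduces $\alpha$ by at most $3L(qJ/N)^{1/4}\le3Ln^{-5/4}$. Each stride $Q/q_l$ is reached in at most $n$ steps. Thus, for large $n$,
$$
|u_{Q/q_l}|\le e^{-L/4}\quad\text{on }\mathcal H(J),\qquad l=1,\ldots,n.
$$

Every exponent in (3) has the form $i+jQ/q_l$ with $i<K$ and $j\le q$, so $(i,j)\in\mathcal H(J)$. Also $\|f\|_1\le4$ for $f\in\mathcal F$. Therefore
$$
|\mu^*(1)-1|\le e^{-L/4},\qquad|\mu^*(\xi^if)|\le4e^{-L/4}\quad(f\in\mathcal F,\ i<K). \tag{S6}
$$

We now use unsatisfiability. On the disc $\Omega=\{|\xi|\le e^{2/E}\}$, every $f\in\mathcal F$ has $|f'|\le4Q$. If $\xi\in\Omega$ and $|\xi^Q-1|<1/100$, then $\xi$ is within $1/(40Q)$ of a $Q$th root of unity. Some triple polynomial takes a nonzero integer value at that root, and so has modulus at least $9/10$ at $\xi$. Hence $\max_{f\in\mathcal F}|f|\ge1/100$ throughout $\Omega$.

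Consider the union of the discs of radius $1/(KE)$ about the nodes of $\mu^*$. It lies in $\Omega$, and each connected component has diameter at most $2/E$. Every $f\in\mathcal F$ varies by at most $8Q/E=1/N$ on a component. We can therefore assign to each component one $f$ with $|f|\ge1/200$ there.

Let $\varphi_f$ equal $1/f$ on the components assigned to $f$, and zero on the others. Then $\sum_ff\varphi_f=1$ near the nodes. Apply Lemma 2 to each functional $\varphi\mapsto\mu^*(f\varphi)$, which has order at most $K$. By (S6),
$$
|\mu^*(1)|\le800\,|\mathcal F|\,K^2(8KE)^Ke^{-L/4}=e^{-L/4+o(L)}.
$$
This contradicts the first inequality in (S6). ∎
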